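# Minimax Limits of the Joint Test for Gene-Environment Interaction When Only Part of a Cohort Is Genotyped

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Zhong and Cui proposed a joint test of linear and nonlinear gene-environment (G×E) effects in a partially linear varying-coefficient model. We determine how far its detection rates can be improved when the $n$ genotyped subjects are chosen, in $r$ waves, from a cohort of $N$ subjects with known traits and environments. We assume a common variant, bounded nondegenerate covariates, a Hölder-$1/2$ main effect, and a nonlinear effect in a Sobolev ball of known integer order $s$. For a binary trait with logit link, the minimax rate is $n^{-1/2}$ for the linear effect and

$$(nN)^{-s/(4s+1)}+\{\log n\cdot\log^{(r)}n/n\}^{1/2}$$

for the nonlinear effect, for all $N\ge n$ and all $r$. Here $\log^{(r)}$ is the iterated logarithm, floored at one. Independent selection with prespecified probabilities cannot beat $n^{-2s/(4s+1)}$. For a normal trait, we find the exact constant for one-wave designs when $5n\le N\le n^{1+1/(2s)-\delta}$, assuming known variance, a uniform exposure, and an independent Hardy–Weinberg genotype of known frequency. The effective sample size is then about $(2.11\,nN)^{1/2}$. It is reached by genotyping about 10.3% of subjects from each residual tail inside randomly chosen exposure windows.

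**Keywords and phrases:** Minimax testing, multiwave sampling, partially linear model, selective genotyping, two-phase design.

## 1 Introduction

The effect of a genetic variant on a trait often changes with the environment, and the change need not be linear. Varying-coefficient models are a standard description of such G×E interaction (Ma et al. 2011). Let $Y$ be the trait, $G\in\{0,1,2\}$ a genotype, $U\in[0,1]$ an exposure, $\mathbf Z\in\mathbb R^q$ a covariate vector, and $\mathbf X$ a subvector of $\mathbf Z$. Liu, Zhong and Cui (2020) studied the generalized linear model with predictor

$$\eta=\mathbf Z^T\boldsymbol\alpha_0+\beta_0(U)+\{\mathbf X^T\boldsymbol\alpha_1+\beta_1(U)\}G\tag{1}$$

and the joint hypothesis

$$H_0:\ \boldsymbol\alpha_1=\mathbf 0,\quad\beta_1(\cdot)=0.\tag{2}$$

Their test combines a Wald statistic with the generalized likelihood ratio of Fan, Zhang and Zhang (2001). It examines the whole function, whereas Cheng and Shang (2015) examined fixed points. They report local power at the orders $n^{-1/2}$ and $n^{-1/2}h^{-1/4}$, where $h$ is the bandwidth. For $h\asymp n^{-2/(4s+1)}$, the second order is the classical minimax rate $n^{-2s/(4s+1)}$ (Ingster and Suslina 2003).

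That benchmark treats the $n$ subjects as a random sample. In many studies, $(Y,\mathbf Z,U)$ is already recorded for a larger cohort and the investigator decides whom to genotype. Selection of extreme phenotypes was studied by Lander and Botstein (1989), Darvasi and Soller (1992) and, for parametric G×E effects, Bjørnland et al. (2018). Tao, Zeng and Lin (2020) derived optimal two-phase designs, and Chen and Lumley (2020) considered several waves. These works concern finitely many coefficients.

The closest results for large alternatives come from learning theory. Balcan et al. (2012) showed that querying nearby members of an unlabeled pool can make the cost of testing a Boolean function independent of its complexity. Jamieson, Haas and Recht (2016) bounded, up to logarithms, the cost of finding a biased coin in an unlimited supply. Maiti, Xu and Jamieson (2026) estimated a norm by repeating measurements in random directions. The value of replication at random locations is therefore familiar. In a cohort, however, replicates run out, and the selection may use every observed trait. We know of no earlier minimax analysis of (2) in this setting.

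Under assumptions (A.1)–(A.4) in the Appendix, we obtain three results.

1. For a binary trait, we find both minimax rates, including the logarithms, for every cohort size and number of waves. For the nonlinear effect, the sample size $n$ is replaced by $\sqrt{nN}$ until the rate is nearly parametric.
2. For a binary trait, independent selection with prespecified probabilities gains nothing in rate.
3. For a normal trait, under the additional conditions of Theorem 4, we find the exact one-wave detection boundary and designs that approach it.

Section 2 describes the designs and a pairwise estimator. Section 3 gives the test and the lower bounds. Sections 4 and 5 contain examples and a discussion. All proofs are in the Appendix.

## 2 Model and estimation

The cohort consists of $N$ independent copies of $(Y,\mathbf Z,U,G)$. Given the covariates, $Y$ has density $\exp\{y\eta-b(\eta)\}$ in a known nondegenerate exponential family with natural parameter space $\mathbb R$. A *binary trait* means the logistic model, and a *normal trait* means $N(\eta,1)$. We assume $\|\beta_1^{(s)}\|\le L$, where $\|\cdot\|$ is the $L_2[0,1]$ norm and the integer $s\geq1$ and radius $L$ are known.

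### 2.1 Genotyping designs

All values $(Y_i,\mathbf Z_i,U_i)$ are observed first. An *$r$-wave design* then genotypes $r$ successive sets of subjects, at most $n\le N$ in total. Each set may depend on the first-phase data, on external randomization, and on earlier genotypes. The case $r=n$ includes every sequential design.

Fix $\gamma\in(0,1/2)$. A pair $(a,\rho)$ is *attainable* if some design and test satisfy both of the following:

- The rejection probability is at most $\gamma$ under every law in the model satisfying (2).
- It is at least $1-\gamma$ under every law in the model with $|\boldsymbol\alpha_1|\ge a$ or $\|\beta_1\|\ge\rho$.

Put $\log^{(1)}n=\log n$ and $\log^{(i+1)}n=\max\{1,\log(\log^{(i)}n)\}$, and define

$$\rho_r=(nN)^{-s/(4s+1)}+\{\log n\cdot\log^{(r)}n/n\}^{1/2}.\tag{3}$$

### 2.2 Estimation from adjacent pairs

For a large constant $A$, cut $[0,1]$ into $k=\lceil A\rho_r^{-1/s}\rceil$ equal *cells*. Cut each cell into $\lfloor N/k\rfloor$ equal slots. From each slot holding at least two subjects, take the first two as a pair.

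Lemma 1 shows that, with high probability, every cell has at least $c_1N/k$ pairs. If this fails, we accept $H_0$. Otherwise, let

$$n_0=\lfloor n\min(c_1/2,1/6)\rfloor,\qquad K=\min\{n_0,\lfloor c_1N/(2k)\rfloor\}.$$

Set aside $K$ *test pairs* in each cell, and use $n_0$ of the remaining pairs for estimation. These choices depend only on the $U_i$.

Let $F(x)=1/(1+e^{-x})$, $\tilde{\mathbf Z}=(\mathbf Z^T,\mathbf X^TG)^T$ and $\boldsymbol\alpha=(\boldsymbol\alpha_0^T,\boldsymbol\alpha_1^T)^T$. A prime marks the second member of a pair. Following the pairwise likelihood of Liang and Qin (2000), let $\widehat{\boldsymbol\alpha}$ maximize

$$\sum_{\text{estimation pairs}}1\{G=G'\}\log F\{(Y-Y')(\tilde{\mathbf Z}-\tilde{\mathbf Z}')^T\mathbf a\}\tag{4}$$

over $|\mathbf a|\le C_0$. For a test pair, put $D=|Y-Y'|$ and

$$W=(G-G')1\{D>0\}\big[1\{Y>Y'\}-F\{D(\mathbf Z-\mathbf Z')^T\widehat{\boldsymbol\alpha}_0\}\big].$$

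Since $|W|\le2$, we can draw a random sign $\omega=\pm1$ with conditional mean $W/2$.

**Lemma 1** *Under (A.1)–(A.4), there are positive constants $c_1,c_2,C_1,C$ with the following properties for large $n$.*

*(i) With probability tending to one, every cell has at least $c_1N/k$ pairs.*

*(ii) Given such exposures, $|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha|\le C_1n^{-1/2}$ with probability at least $1-\gamma/10$.*

*(iii) Suppose that this bound holds and $|\boldsymbol\alpha_1|\le2C_1n^{-1/2}$. Given the exposures and the estimation pairs, the signs are independent. Each satisfies $|E\omega-d\,\beta_1(U)|\le Cn^{-1/2}$ for some $d\in[c_2,C]$ depending on the pair.*

## 3 Hypothesis test

### 3.1 A joint test in $r$ waves

Let $r'$ be the smaller of $r$ and the first $i$ with $\log^{(i)}n=1$. Put $\ell_i=\log^{(r'+1-i)}n$, so that $\ell_1=\log^{(r)}n$ and $\ell_{r'}=\log n$. Choose large constants $C_2,B$ and then a small constant $c_3$. We reject $H_0$ if any of the following steps rejects.

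**Step 1 (linear effect).** Genotype the estimation pairs. Reject if $|\widehat{\boldsymbol\alpha}_1|>C_1n^{-1/2}$.

**Step 2 (diffuse effect).** Choose a uniformly random set $\mathcal J$ of $m=\min(k,\lfloor n_0/K\rfloor)$ cells, and genotype their test pairs. Let $S_j$ be the sum of the signs in cell $j$. Reject if

$$Q=\sum_{j\in\mathcal J}(S_j^2/K-1)>C_2\sqrt m.$$

**Step 3 (localized effect).** For each cell $j$ and each $t\in\{1,2,4,\ldots\}$ with $Bt\log n\le K$, independently open a trial $(j,t)$ with probability

$$p_t=\min\{1,\ c_3n/(kt\,\ell_1\log n)\}.$$

In wave $i$, an open trial uses the first $\lceil Bt\ell_i\rceil$ test pairs of its cell. It stays open if their average sign exceeds $t^{-1/2}$ in absolute value. Reject if a trial is still open after wave $r'$. If this step would require more than $n_0$ pairs, stop and reject.

Steps 1 and 2 belong to the first wave. At most $6n_0\le n$ subjects are genotyped. Step 3 combines Levin's allocation of effort across scales (see Goldreich 2014) with an iterated-logarithm elimination schedule (Agarwal et al. 2017).

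**Theorem 1** *Suppose that (A.1)–(A.4) hold. There is a constant $C$ such that, for all large $n$, all $N\ge n$ and all $r\geq1$, this procedure attains $(Cn^{-1/2},C\rho_r)$.*

### 3.2 Lower bounds

**Theorem 2** *Consider the model defined by (A.1)–(A.4). There is $c>0$ such that the following hold for all large $n$, all $N\ge n$, all $r\geq1$, and every pair $(a,\rho)$ attainable in $r$ waves.*

*(i) For a binary trait, $a\ge cn^{-1/2}$ and $\rho\ge c\rho_r$.*

*(ii) For a normal trait with $N\le n^{3/2}$, $\rho\ge c(nN)^{-s/(4s+1)}$.*

Theorems 1 and 2 settle the rates for a binary trait. For both traits, the nonlinear rate is $(nN)^{-s/(4s+1)}$ whenever $N\le n^{1+1/(2s)}/(\log n)^{4+1/s}$. In this range, neither further waves nor selection on the trait improves the rate of our one-wave design.

An *independent design* genotypes subjects independently with probabilities $\varpi(Y_i,\mathbf Z_i,U_i)$, where $\varpi$ is a nonrandom function that may depend on $n$ and $N$. We require only that its expected size be at most $n$ under the reference null law $P_0$ of the Appendix. Bernoulli case-control sampling and sampling beyond a fixed trait threshold have this form.

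**Theorem 3** *In the model defined by (A.1)–(A.4), let $(a,\rho)$ be attainable by an independent design, with $n$ large. For a binary trait, $\rho\ge cn^{-2s/(4s+1)}$. For a normal trait with $N\le n^{3/2}$, $\rho\ge c(n\log^2n)^{-2s/(4s+1)}$.*

The polynomial gain comes from selecting neighbors together. Shared randomness plays a similar role in distributed testing (Acharya, Canonne and Tyagi 2020).

### 3.3 The exact boundary for a normal trait

Selection on the trait does affect the constant. For $\varepsilon\sim N(0,1)$, define

$$I_0(t)=\Pr(|\varepsilon|>t),\qquad I_2(t)=E\varepsilon^21\{|\varepsilon|>t\},\qquad\kappa=\max_{t\ge0}\frac{I_2(t)^2}{I_0(t)}.\tag{5}$$

The maximizer $t_*$ solves $I_2(t)=2t^2I_0(t)$. Numerically, $t_*\approx1.266$, $I_0(t_*)\approx0.2055$ and $\kappa\approx2.11$.

**Theorem 4** *Consider a normal trait under (A.1)–(A.4). Restrict the model to uniform $U$ and to $G\sim\mathrm{Bin}(2,p_A)$ independent of $(\mathbf Z,U)$, with $p_A\in(0,1)$ fixed and known. Suppose that $5n\le N\le n^{1+1/(2s)-\delta}$ for a fixed $\delta>0$. With $v=2p_A(1-p_A)$ and $z=\Phi^{-1}(1-\gamma)$, put*

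$$\rho_*=\left\{\frac{4z^2L^{1/s}(4s+1)^{1+1/(2s)}}{\pi(2s+1)\,v^2\,\kappa nN}\right\}^{s/(4s+1)}.\tag{6}$$

*For every $\epsilon\in(0,1)$ there is $C$ such that, for all large $n$:*

*(i) the pair $(Cn^{-1/2},(1+\epsilon)\rho_*)$ is attainable in one wave;*

*(ii) no pair $(a,(1-\epsilon)\rho_*)$ is attainable in one wave.*

Formula (6) is the white-noise boundary of Ermakov (1991), with information $v$ per subject and sample size $(\kappa nN)^{1/2}$. Apart from a small screening sample, the design in (i) chooses short exposure windows at random. Inside them, it genotypes the subjects whose absolute residual exceeds $t_*$. As the cohort grows, the windows cover less of the exposure range and the threshold stays the same.

## 4 Examples

The following examples evaluate the theorems for $s=2$. They are not simulations.

**Example 1 (continuous response).** Take $N=100n$ in Theorem 4. The windows cover about 4.9% of the exposure range, and the effective sample size is about $14.5n$. The boundary is about 3.3 times smaller than the same formula gives for sample size $n$.

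**Example 2 (binary response).** The minimax rate for $\boldsymbol\alpha_1$ is always $n^{-1/2}$. The rates for $\beta_1$ are as follows.

| Cohort size | Waves | Minimax rate |
|---|---|---|
| $N=n$ | any | $n^{-4/9}$ |
| $N=n^{9/8}$ | any | $n^{-17/36}$ |
| $N\ge n^{5/4}$ | 1 | $\log n/\sqrt n$ |
| $N\ge n^{5/4}$ | 2 | $(\log n\,\log\log n/n)^{1/2}$ |
| $N\ge n^{5/4}$ | unrestricted | $(\log n/n)^{1/2}$ |

## 5 Discussion

The two parts of the joint hypothesis respond differently to a larger cohort. For a binary trait, the linear rate does not change. The nonlinear rate improves by a power of $n$, but always remains at least a factor of order $\sqrt{\log n}$ slower than the linear rate. The one-wave designs select subjects without using genotypes, so the same subjects can serve for every marker.

Several questions remain open. For a normal trait, extreme residuals carry unbounded information, and we have not determined the logarithmic factors for the linear effect or for very large cohorts. We also do not know the exact constant for several waves. All results assume known smoothness and fixed error probabilities, so they do not cover genome-wide significance levels that shrink with $n$.

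## Appendix: Proofs

**Notations:** The constants $c,C$ do not depend on $n,N,r$ or the law in the model. Limits are taken as $n\to\infty$, uniformly in the other quantities. Besides elementary concentration inequalities, we use four published facts.

(F1) On $[0,1]$, $\|f'\|\le C(\|f\|+\|f\|^{1-1/s}\|f^{(s)}\|^{1/s})$ (Nirenberg 1959).

(F2) A martingale with $M_0=0$ satisfies $E\max_iM_i^4\le CE\{\sum_i(M_i-M_{i-1})^2\}^2$ (Burkholder 1973).

(F3) A multilinear polynomial $R$ of degree $d$ in independent variables with a fixed finitely supported law satisfies $(ER^4)^{1/4}\le C^d(ER^2)^{1/2}$ (O'Donnell 2014, Chapter 10).

(F4) $L_2[0,1]$ has an orthonormal basis of bounded functions $\phi_l$, with numbers $0\le\lambda_l\sim(\pi l)^{2s}$, such that $\|f^{(s)}\|^2=\sum_l\lambda_l\langle f,\phi_l\rangle^2$ on the Sobolev space of order $s$ (see Golubev and Nussbaum 1990).

**Assumptions:**

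A.1 The exposure $U$ has a density on $[0,1]$ bounded below by $c_0>0$.

A.2 $|\mathbf Z|\le C_0$, $\mathrm{Var}(\mathbf Z\mid U)\succeq c_0\mathbf I$, and $\Pr(G=g\mid\mathbf Z,U)\ge c_0$ for $g=0,1,2$.

A.3 $|\boldsymbol\alpha|\le C_0$, $\|\beta_0\|_\infty\le C_0$, and $|\beta_0(u)-\beta_0(u')|\le C_0|u-u'|^{1/2}$.

A.4 The function $\beta_1$ lies in the Sobolev space of order $s$, with $\|\beta_1\|\le C_0$ and $\|\beta_1^{(s)}\|\le L$.

Under the *reference law* $P_0$, we have $\eta=0$ and the covariates are independent. The exposure is uniform, $\mathbf Z$ is uniform on $\{-1,1\}^q$, and $G\sim\mathrm{Bin}(2,p_A)$. We take $p_A=1/2$ except in Theorem 4. The constants $c_0,C_0$ are assumed to admit $P_0$.

**Proof of Lemma 1:** A slot has length between $1/N$ and $2/N$, so it supplies a pair with probability at least $c$. Changing one exposure changes the number of pairs in a cell by at most one. Since $k\le CN^{2/5}$, the bounded differences inequality gives (i), with failure probability at most $k\exp(-cN/k^2)\to0$.

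Now condition on the exposures. By (F1), $\|\beta_1'\|\le C$. Hence both $\beta_0$ and $\beta_1$ are bounded and vary by $O(N^{-1/2})$ within a pair. Given the covariates and the unordered responses of a pair with $D>0$,

$$\Pr(Y>Y')=F\{D(\eta-\eta')\}.\tag{7}$$

Write $\mathbf d=\tilde{\mathbf Z}-\tilde{\mathbf Z}'$. By (7), the gradient at $\boldsymbol\alpha$ of one term of (4) has mean

$$E\big[1\{G=G'\}\,\mathbf dD\{F(D(\eta-\eta'))-F(D\mathbf d^T\boldsymbol\alpha)\}\big]=O(N^{-1/2}).$$

Its variance is bounded, so the total gradient has second moment $O(n)$.

Throughout $|\mathbf a|\le C_0$, the negative Hessian dominates $\sum1\{G=G'\}D^2F'(CD)\mathbf d\mathbf d^T$. These terms are bounded and independent. Each has mean at least $c\mathbf I$, by (A.2) applied to the events $G=G'=0$ and $G=G'=1$. Thus (4) is $cn$-strongly concave with probability tending to one, which gives (ii).

For (iii), put $x=\eta-\eta'$ and $x'=(\mathbf Z-\mathbf Z')^T\widehat{\boldsymbol\alpha}_0$. Then

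$$EW=E[(G-G')\{F(Dx)-F(Dx')\}],\qquad x-x'=\beta_1(U)(G-G')+O(n^{-1/2}).$$

All of $\eta,\eta',x,x'$ lie in a fixed compact set. Given the covariates, the mean of $F(Dx)-F(Dx')$ is therefore $x-x'$ times a factor in $[c,C]$. Since $E(G-G')^2\ge c$, the claim follows. ∎

**Proof of Theorem 1:** Work conditionally on the events in Lemma 1(i)–(ii). Step 1 accepts under $H_0$ and rejects if $|\boldsymbol\alpha_1|>2C_1n^{-1/2}$. We may therefore assume that Lemma 1(iii) applies. The definitions give

$$K\to\infty,\qquad mK\asymp n,\qquad\sqrt m\le C(1+\sqrt{nk/N})\le Cn\rho_r^2.\tag{8}$$

They also give $\ell_{i+1}\le e^{\ell_i}$ and $\ell_i\ge\max(1,i-1)$.

Put $\nu_j=ES_j/\sqrt K$, and let $d_j$ be the average of $(E\omega)^2$ in cell $j$. Then

$$E(Q\mid\mathcal J)=\sum_{\mathcal J}(\nu_j^2-d_j),\qquad\mathrm{Var}(Q\mid\mathcal J)\le C\Big(m+\sum_{\mathcal J}\nu_j^2\Big).\tag{9}$$

*Size.* Under $H_0$, $\sum_{\mathcal J}\nu_j^2\le C$. Step 2 thus rejects with probability at most $\gamma/5$ for large $C_2$.

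In Step 3 we have $t\le n/\log n$, so $|E\omega|\le t^{-1/2}/2$. For $B\ge24$, Hoeffding's inequality shows that a trial passes wave $i$ with probability at most $2e^{-3\ell_i}$. The probability that any trial survives is at most $Ckn^{-3}\log n\to0$. The expected cost of an opened trial is at most

$$Ct\Big(\ell_1+\sum_{i<r'}e^{-3\ell_i}\ell_{i+1}\Big)\le Ct\ell_1.$$

There are $O(\log n)$ values of $t$, so the total expected cost is at most $Cc_3n$. For small $c_3$, it exceeds $n_0$ with probability at most $\gamma/5$.

*Power.* Write $f=\beta_1$ and $\tau=\|f\|$. Let $\bar f$ be the step function that takes, on each cell, the value of $f$ closest to zero. Let $\mu_j=|\bar f|$ on cell $j$, and let $o_j$ be the oscillation of $f$ there. If $\tau\ge c\rho_r$, then (F1) gives

$$\|f-\bar f\|\le\Big(k^{-1}\sum_jo_j^2\Big)^{1/2}\le\|f'\|/k\le C\tau/A,\tag{10}$$

where this $C$ does not depend on $A$. For large $A$, therefore, $k^{-1}\sum\mu_j^2\ge\tau^2/4$.

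Call a cell *heavy* if $\mu_j^2>\Theta=C_3\log n/K$, where $C_3$ is large, and *light* otherwise. Split $k^{-1}\sum\mu_j^2=\tau_H^2+\tau_L^2$ accordingly. At least one of the two terms is at least $\tau^2/8$.

Suppose first that $\tau_L^2\ge\tau^2/8$. The average of $\mu_j^21\{j\text{ light}\}$ over $\mathcal J$ has mean $\tau_L^2$ and variance at most $\Theta\tau_L^2/m\le C\tau_L^2\log n/n$. When $\tau/\rho_r$ is large, it exceeds $\tau_L^2/2$ with probability at least $1-\gamma/10$.

The function $f$ has constant sign on any cell with $\mu_j>0$. Lemma 1 thus gives $\nu_j^2\ge cK\mu_j^2-CK/n$, and so $\sum_{\mathcal J}\nu_j^2\ge cn\tau^2$ on the preceding event. By (10), $E\sum_{\mathcal J}d_j\le Cm\tau^2=o(n\tau^2)$. It follows from (8) and (9) that Step 2 rejects with probability at least $1-\gamma/2$ when $\tau/\rho_r$ is large.

Next consider a heavy cell. All its signs have means of the same sign and of size at least $c_2\mu_j/2$. Let $t_j$ be the smallest $t\in\{1,2,4,\ldots\}$ with $2t^{-1/2}\le c_2\mu_j/2$. Then $t_j\le C/\mu_j^2$, so $t_j$ is allowed in Step 3 when $C_3$ is large.

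If opened, trial $(j,t_j)$ is eliminated with probability at most $\sum_ie^{-B\ell_i/2}\le\gamma/10$ for large $B$. The probability that no such trial is opened is $\prod_{j\text{ heavy}}(1-p_{t_j})$. Exhausting the budget also causes rejection. Therefore

$$\Pr(\text{Step 3 accepts})\le\gamma/10+\exp\{-cn\tau_H^2/(\ell_1\log n)\}.\tag{11}$$

This covers the case $\tau_H^2\ge\tau^2/8$. ∎

**A reduction for the lower bounds:** Put $\xi=G-2p_A$ and $\Delta=\mathbf X^T\boldsymbol\alpha_1+f(U)$. We use alternatives with the covariate law of $P_0$ and $\eta=\Delta\xi$, so that $\beta_1=f$ and $\beta_0=-2p_Af$. Every $f$ below has $\|f\|_\infty\to0$ and $\|f'\|_\infty=O(1)$. Hence (A.3) holds for large $n$.

For a binary trait, $\xi\in\{-1,0,1\}$. One subject's likelihood ratio relative to $P_0$ is exactly

$$1+\vartheta\xi,\qquad\vartheta=(2Y-1)\tanh(\Delta/2).\tag{12}$$

For a normal trait, we take $\boldsymbol\alpha_1=\mathbf 0$. We replace the true ratio $\exp(f\xi Y-f^2\xi^2/2)$ by

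$$1+\vartheta\xi,\qquad\vartheta=f(U)\bar Y,\qquad\bar Y=Y1\{|Y|\le\log N\}.\tag{13}$$

Whenever we use (13), $N\le n^{3/2}$ and $\|f\|_\infty\le Cn^{-2/5}$. Thus (13) is a density bounded below by $1/2$. Its squared $L_2(P_0)$ distance from the true ratio, and hence the squared Hellinger distance, is at most $C\|f\|_\infty^4+o(1/N)=o(1/N)$. The replacement changes the law of the entire cohort by $o(1)$ in total variation (TV).

Under (12) or (13), the first-phase data have their null law. For any design, the likelihood ratio of the observed data is $\prod(1+\vartheta_i\xi_i)$ over the genotyped subjects. We reveal the genotypes one at a time, and may assume $|\vartheta_i\xi_i|\le1/2$.

To rule out a pair $(a,\rho)$, it suffices to find a prior with mass $1-o(1)$ on its alternatives whose mixture law $\bar P$ satisfies $\limsup\mathrm{TV}(\bar P,P_0)<1-2\gamma$.

Fix $\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|=1$. For a partition into $k$ equal cells, with $k$ chosen anew in each argument, put $\varphi_j(u)=\varphi(ku-j+1)$. The next lemma extends Ingster's random-sign bound to sequential selection.

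**Lemma 2** *Let $\boldsymbol\alpha_1=\mathbf 0$ and $f=2\rho\sum_{j\in\mathcal C}\zeta_j\varphi_j$, where $\mathcal C$ is a fixed set of cells and the $\zeta_j$ are independent fair signs. Let $V_j$ be the sum of $\vartheta_i^2$ over the genotyped subjects in cell $j$. Under (12) or (13), every design satisfies*

$$\mathrm{KL}(\bar P,P_0)\le C\sum_{j\in\mathcal C}\bar EV_j^2.$$

**Proof:** Evaluate $\vartheta_i$ at $\zeta_j=1$, noting that it is odd in $\zeta_j$. The posterior factorizes over cells. Let $e_j$ be the current posterior mean of $\zeta_j$.

The next genotype from cell $j$ has predictive likelihood ratio $1+e_j\vartheta_i\xi_i$. It contributes at most $e_j^2\vartheta_i^2$ to the divergence, and it changes $e_j$ by

$$\vartheta_i\xi_i(1-e_j^2)/(1+e_j\vartheta_i\xi_i),$$

which is at most $4|\vartheta_i|$ in size. Since $e_j$ is a $\bar P$-martingale starting at zero, (F2) gives $\bar E\max e_j^4\le C\bar EV_j^2$. The chain rule bounds the divergence by $\sum_j\bar E(V_j\max e_j^2)$. The Cauchy–Schwarz inequality finishes the proof. ∎

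**Lemma 3** *For a binary trait and a sufficiently small constant $\epsilon>0$, no pair $(a,\rho)$ with $\rho^2=\epsilon\log n\cdot\log^{(r)}n/n$ is attainable in $r$ waves when $n$ is large.*

**Proof:** Take $k=\lfloor n^{1/(4s)}\rfloor$. Let $\mathcal W$ be the set of powers of two in $[k^{-1/2},k^{-1/4}]$, so that $|\mathcal W|\asymp\log n$. For $w\in\mathcal W$, use the prior

$$f=h\sum_j\zeta_j\varphi_j,\qquad h^2=2\rho^2/w,$$

with independent Bernoulli$(w)$ variables $\zeta_j$. Since $hk^s\to0$ and $kw\to\infty$, it has mass $1-o(1)$ on the alternatives. We show that some $w$ defeats any given design.

Let $P_j$ be the law when only $\zeta_j$ equals one, and let $\Lambda_j$ be its likelihood ratio process. The mixture has likelihood ratio $\Lambda=\prod_j(1-w+w\Lambda_j)$.

Fix a level $H\in[2,w^{-1/4}]$. Let $\mathcal B_j$ be the event that $\Lambda_j$ ever exceeds $H$, and let $\Lambda_j^\circ\le2H$ be the process stopped at that time. Put $\Lambda^\circ=\prod_j(1-w+w\Lambda_j^\circ)$. Under $P_0$, each genotype multiplies $\Lambda^\circ$ by one plus a conditionally centered term of size at most $CwHh$. Hence

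$$E_0(\Lambda^\circ-1)^2\le\exp(Cnw^2H^2h^2)-1\le\exp(Cn\rho^2w^{1/2})-1\to0.$$

On $\mathcal B_j$, bound the $j$th factor of $\Lambda$ below by $1-w$. This gives $\Lambda\ge\Lambda^\circ(1-2w\sum_j\Lambda_j^\circ1_{\mathcal B_j})_+$. By optional stopping,

$$\mathrm{TV}(\bar P,P_0)=E_0(1-\Lambda)_+\le o(1)+2w\sum_jP_j(\mathcal B_j).\tag{14}$$

Summing two geometric series shows that, for $T\ge0$ and $x>0$,

$$\sum_{w\in\mathcal W}w\min(1,h^2T/x)^2\le C\rho^2T/x.\tag{15}$$

Put $c_4=1/(100s)$ and $x_1=c_4\log^{(r)}n$.

*Case 1: $x_1<1$.* Take $H=2$, and let $T_j$ be the number genotyped in cell $j$. The increments of $\Lambda_j^\circ$ are at most $Ch$ in size. Apply (F2) to this process, stopped after $\lfloor h^{-2}\rfloor$ genotypes from the cell. This yields

$$P_j(\mathcal B_j)\le4P_0(\mathcal B_j)\le4P_0(h^2T_j>1)+CE_0\min(1,h^2T_j)^2\le CE_0\min(1,h^2T_j)^2.$$

The null law of $T_j$ does not depend on $w$, and $\sum_jT_j\le n$. By (15), the average of (14) over $\mathcal W$ is at most $o(1)+Cn\rho^2/\log n\le o(1)+C\epsilon$.

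*Case 2: $x_1\ge1$.* Now $r'=r$ and $\ell_{i+1}=e^{\ell_i}$. Set $x_0=0$ and $x_i=x_1e^{x_{i-1}}$, so that $x_i\ge2x_{i-1}$. Induction using $\ell\le e^{\ell/2}$ gives $x_i\le c_4\ell_i$. We may therefore take $H=e^{x_r}\le n^{c_4}\le w^{-1/4}$.

On $\mathcal B_j$, there is a first $i$ such that $\log\Lambda_j$ exceeds $x_i$ at some point of wave $i$, endpoints included. At the start of that wave, $\Lambda_j\le e^{x_{i-1}}$. Its logarithm must then rise by at least $x_i/2$.

Given the past, the $T_{ji}$ subjects taken from cell $j$ in wave $i$ are fixed. Under $P_j$, their log-likelihood increments are independent, bounded by $Ch$, and have means at most $Ch^2$. If $h^2T_{ji}\le cx_i$, Hoeffding's maximal inequality bounds the probability of the rise by $\exp\{-cx_i^2/(h^2T_{ji})\}$. Since $x_i\geq1$, that probability is in every case at most $C\min(1,h^2T_{ji}/x_i)^2$.

Changing measure at the start of the wave gives

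$$P_j(\mathcal B_j)\le C\sum_{i=1}^re^{x_{i-1}}E_0\min(1,h^2T_{ji}/x_i)^2.$$

Now use (15), $e^{x_{i-1}}/x_i=1/x_1$, and $\sum_{i,j}T_{ji}\le n$. The average of (14) is at most $o(1)+Cn\rho^2/(x_1\log n)\le o(1)+C\epsilon$.

In both cases, some $w$ gives the required bound when $\epsilon$ is small. ∎

**Proof of Theorem 2:** For a binary trait, take $f=0$. By (12) and the chain rule, the divergence from $P_0$ is at most $Cn|\boldsymbol\alpha_1|^2$. Pinsker's inequality gives the bound on $a$.

For either trait, let $\rho=\epsilon(nN)^{-s/(4s+1)}$. Apply Lemma 2 with all cells and $k=\lfloor c\rho^{-1/s}\rfloor$, where $c$ is chosen so that (A.4) holds. By the Cauchy–Schwarz inequality,

$$\sum_jV_j^2\le n\max_j\sum_{i:\,U_i\in\text{cell }j}\vartheta_i^4.$$

The last sum runs over the whole cohort and does not depend on the design. Its mean is at most $C\rho^4N/k$, and its terms are at most $C\rho^4\log^4N$. Since $k=O(N^{2/5})$, Hoeffding's inequality shows that the expected maximum is also at most $C\rho^4N/k$ for large $n$.

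The divergence is thus at most $CnN\rho^{4+1/s}=C\epsilon^{4+1/s}$. This proves (ii). Together with Lemma 3, it also proves (i). ∎

**Proof of Theorem 3:** Let $\rho$ be a small multiple of the stated rate, and again take $k=\lfloor c\rho^{-1/s}\rfloor\le n$. The number $T_j$ genotyped in cell $j$ is binomial and has the same law under $\bar P$ and $P_0$.

Let $\mathcal C$ consist of the cells with $E_0T_j\le2n/k$. It contains at least half of the cells, so $\|f\|\ge\rho$ in Lemma 2. Moreover, $\sum_{\mathcal C}E_0T_j^2\le Cn^2/k$.

For a binary trait, $V_j\le C\rho^2T_j$, so the divergence is at most $Cn^2\rho^{4+1/s}$. For a normal trait, this bound is multiplied by $\log^4N$. ∎

**Proof of Theorem 4:** Write $I_0,I_2$ for their values at $t_*$. Define

$$d(\rho)=\frac1\pi\Big\{\frac{(4s+1)L^2}{\rho^2}\Big\}^{1/(2s)},\qquad u(\rho)^2=\frac{(2s+1)v^2\kappa nN\rho^4}{(4s+1)d(\rho)}.$$

Then $u$ is increasing and $u(\rho_*)=2z$. Both parts use some $\rho\asymp\rho_*$ and cut $[0,1]$ into $M\asymp d(\rho)$ equal windows. The restrictions on $N$ give

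$$n\rho^2\ge n^c,\qquad M\asymp nN\rho^4,\qquad N/M\ge cN^{3/5}.\tag{16}$$

Let $x_i\in[0,1]$ be the relative position of $U_i$ in its window. Below, $\epsilon'$ is small relative to $\epsilon$, and $J$ is a large fixed integer. Constants in $O(\epsilon')$ do not depend on $\epsilon'$ or $J$.

*Part (i).* Put $\rho=(1+\epsilon)\rho_*$ and $M=\lceil d(\rho)/J\rceil$.

*Screening.* Reserve $\lfloor\epsilon'N\rfloor$ subjects. On them, run the one-wave test of Theorem 1 with budget $\lfloor\epsilon'n\rfloor$ and error probability $\epsilon'$. Reject if it rejects. By Theorem 1 and (11), it remains to consider the null and the alternatives $f=\beta_1$ with

$$|\boldsymbol\alpha_1|\le Cn^{-1/2},\qquad\rho\le\|f\|\le C\rho,\qquad\tau_H^2\le C\log^2n/n=o(\rho^2).$$

For these alternatives, $\|f\|_\infty^2\le\|f\|^2+2\|f\|\|f'\|\to0$. Let $f_1$ equal $\bar f$ on light cells and zero elsewhere. Taking $A$ large in (10) gives

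$$\|f-f_1\|\le\epsilon'^2\|f\|,\qquad\|f_1\|_\infty^2\le CM\log n/N.\tag{17}$$

*Design.* In the reserved group, regress $Y$ by least squares on $\mathbf Z$ and the indicators of $\lfloor\log N\rfloor$ equal exposure bins. This fit uses no genotypes. The conditional mean of $Y$ is uniformly within $o(1)$ of $\mathbf Z^T\boldsymbol\alpha_0$ plus a step function, and the within-bin covariance of $\mathbf Z$ is at least $c_0\mathbf I$. Hence the fitted slope, and then all bin intercepts, are consistent.

Condition on the reserved group. With probability tending to one, the residuals of the other subjects have the form

$$\hat e=\varepsilon+\Delta G+e(\mathbf Z,U),\qquad\sup|e|=o(1).$$

Put $K_0=\lfloor(1-2\epsilon')N/M\rfloor$ and $m_0=\lfloor(1-2\epsilon')n/(I_0K_0)\rfloor$. Then $m_0\to\infty$ by (16), and $m_0\le M$ because $5I_0>1$. With probability tending to one, every window contains $K_0$ unreserved subjects. Retain the first $K_0$.

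Choose a uniformly random set $\mathcal S$ of $m_0$ windows. In them, genotype the retained subjects with $|\hat e|>t_*$. The total cost is at most $n$ with probability tending to one. If subjects or budget would run out, stop and reject.

*Statistic.* Let $\psi(x)=x1\{|x|>t_*\}$ and $R_i=\xi_i\psi(\hat e_i)/\sqrt{vI_2}$. This is observable for all retained subjects in the chosen windows. The smooth function $x\mapsto E\psi(\varepsilon+x)$ has derivative $I_2$ at zero. Thus

$$E(R\mid\mathbf Z,U)=\sqrt{vI_2}\,\Delta\{1+o(1)\},\qquad E(R^2\mid U)=1+o(1),\qquad E(R^4\mid U)\le C.$$

The function $g(u)=E(R\mid U=u)$ vanishes under $H_0$. Under the remaining alternatives, $\|g-\sqrt{vI_2}f\|=o(\rho)$.

With the basis in (F4), put $w_l=\{1-\lambda_l/(\pi J)^{2s}\}_+$. For window $b$, define

$$Q_b=\frac1{K_0-1}\sum_{i\ne i'}R_iR_{i'}\sum_lw_l\phi_l(x_i)\phi_l(x_{i'}),$$

where $i,i'$ run over its retained subjects. Let $\theta_{bl}(g)$ be the $l$th coefficient of $g$ on window $b$, after rescaling the window to $[0,1]$. Define the seminorm

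$$|g|_{\mathcal S}^2=|\mathcal S|^{-1}\sum_{b\in\mathcal S}\sum_lw_l\theta_{bl}(g)^2.$$

Given $\mathcal S$, the statistic $\sum_{\mathcal S}Q_b$ has mean $\mu=m_0K_0|g|_{\mathcal S}^2$. The linear part of its Hoeffding decomposition has variance at most $C\mu$. The degenerate parts are independent across windows, with variances $\{2+o(1)\}\sum w_l^2$ and bounded fourth moments. By Lyapunov's theorem,

$$\sum_{\mathcal S}Q_b=\mu+O_p(\sqrt\mu)+\sigma Z_n,\qquad\sigma^2=2m_0\sum_lw_l^2,\qquad Z_n\Rightarrow N(0,1).\tag{18}$$

Reject if this statistic exceeds $\sigma\Phi^{-1}(1-\gamma+2\epsilon')$. The overall size is at most $\gamma$ for large $n$.

*Power.* Write $|\cdot|_{\rm all}$ for the seminorm using every window. By (F4),

$$|f|_{\rm all}^2\ge\|f\|^2-\frac{L^2}{(\pi JM)^{2s}}\ge\frac{4s}{4s+1}\|f\|^2.$$

The variable $|f_1|_{\mathcal S}^2$ has mean $|f_1|_{\rm all}^2$. By (16) and (17), its variance is at most $\|f_1\|_\infty^2\|f_1\|^2/m_0=o(\rho^4)$.

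For every function $g_1$, we have $E|g_1|_{\mathcal S}^2\le\|g_1\|^2$. Apply Markov's inequality with $g_1=g/\sqrt{vI_2}-f_1$, and then the triangle inequality. With probability at least $1-\epsilon'$,

$$|g|_{\mathcal S}^2\ge\{1-O(\epsilon')\}\,vI_2\frac{4s}{4s+1}\rho^2.$$

As $J\to\infty$, $\sum w_l^2\sim8s^2J/\{(2s+1)(4s+1)\}$. Substitution gives $\mu/\sigma\ge\{1-O(\epsilon')\}u(\rho)$ for large $J$. Since $u(\rho)>2z$ by a fixed margin, (18) gives power at least $1-\gamma$ when $\epsilon'$ is small.

*Part (ii).* Put $\rho=(1-\epsilon/2)\rho_*$, $M=\lfloor(1-\epsilon')d(\rho)/(2J)\rfloor$, and $w_l=1-(l/J)^{2s}$ for $1\le l\le J$.

*Prior.* Before choosing $J$, fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi^2\ge1-\epsilon'$. Independently on each window, let $f=\rho\chi(x)g(x)$, where

$$g(x)=\Big(\sum_lw_l\Big)^{-1/2}\sum_l\sqrt{w_l}\,(\zeta_l\cos2\pi lx+\zeta_l'\sin2\pi lx)$$

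and all the signs are independent and fair. The covariance of $g$ is $\Gamma(x-x')$, where $\Gamma$ is periodic and $\Gamma(0)=1$. As $J\to\infty$,

$$\int_0^1\Gamma^2\sim\frac{2s+1}{(4s+1)J},\qquad E\{g^{(s)}(x)\}^2\sim\frac{(2\pi J)^{2s}}{4s+1}.$$

In Leibniz's rule, the terms involving derivatives of $\chi$ have lower order in $J$. For large fixed $J$, the law of large numbers over windows therefore gives $\|f^{(s)}\|\le L$ and $\|f\|\ge(1-\epsilon)\rho_*$ with probability tending to one.

*A bound for every selection.* Divide each window into $H$ equal bins, where $H$ is large and fixed. Let $n_j$ be the number genotyped in bin $j$, and let $y_j$ be the sum of their $\bar Y_i^2$. Whatever the selection,

$$y_j^2=n_j\sup_{a\ge0}(2ay_j-a^2n_j)\le n_j\sup_{a\ge0}\sum_{i:\,U_i\in\text{bin }j}(2a\bar Y_i^2-a^2)_+.$$

Moreover,

$$\sup_aE(2a\varepsilon^2-a^2)_+=\sup_{a,t}\{2aI_2(t)-a^2I_0(t)\}=\kappa.$$

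The summands are at most $\log^4N$ and vanish for $a>2\log^2N$. Apply Hoeffding's inequality on a grid of mesh $1/N$ in $a$, and use (16). On a first-phase event of probability tending to one, every selection satisfies

$$n_j\le\frac{2N}{MH},\qquad y_j^2\le\{\kappa+o(1)\}\frac{N}{MH}\,n_j\qquad\text{for all }j.\tag{19}$$

*Likelihood ratio.* Condition on such data and on the selected set. Because there is only one wave, the selected $\xi_i$ remain independent under $P_0$. By (13), the mixture likelihood ratio is a product $\Lambda=\prod_b\Lambda_b$ of independent window factors with mean one.

Put $V_b=\rho^2\sum_{j\subset b}y_j$. By (16) and (19),

$$\sum_bV_b^2\le C,\qquad\max_bV_b\le C/(n\rho^2)\to0.$$

Expand $\Lambda_b$ as a multilinear polynomial in the $\xi_i$. Its odd parts vanish, and its part of degree $d\geq2$ has variance at most $(CV_b)^d$. By (F3),

$$\sum_bE_0(\Lambda_b-1)^4\le C\sum_bV_b^4\to0.\tag{20}$$

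The parts of degree at least four contribute $o(1)$ to the total variance. Let $\Gamma_{jj'}^2$ be the maximum of $\Gamma(x-x')^2$ over bins $j,j'$ of one window. By periodicity, $\sum_{j'}\Gamma_{jj'}^2\le(1+\epsilon')H\int\Gamma^2$ for large $H$. Using $2y_jy_{j'}\le y_j^2+y_{j'}^2$ and (19), we obtain

$$\begin{aligned}\sum_b\mathrm{Var}_0\Lambda_b&\le\frac{v^2\rho^4}2\sum_b\sum_{j,j'\subset b}\Gamma_{jj'}^2y_jy_{j'}+o(1)\\&\le(1+\epsilon')\frac{v^2\kappa nN\rho^4}{2M}\int\Gamma^2+o(1)\le\{1+O(\epsilon')\}u(\rho)^2.\end{aligned}$$

For small $\epsilon'$, this is at most $u_1^2$ for a constant $u_1<2z$.

Take any sequence of such data and selections along which the variance sum converges, say to $u_0^2$. By (20), Lyapunov's theorem and a second-order expansion of the logarithm, $\log\Lambda\Rightarrow N(-u_0^2/2,u_0^2)$. The smallest conditional sum of error probabilities therefore satisfies

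$$E_0\min(1,\Lambda)\to2\Phi(-u_0/2)\ge2\Phi(-u_1/2)>2\gamma.$$

The sequence was arbitrary, so the lower bound is uniform on the event (19). The first-phase data and the selection have the same law under both hypotheses. Integrating over them completes the proof. ∎
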